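# How Many Gradients Does Learning with a Generative Prior Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the oracle complexity of minimizing a smooth, strongly convex loss over the range of a smooth, near-isometric generator. For this problem, Latorre Gómez, Eftekhari and Cevher give a linearized ADMM whose iteration bound is linear in the condition number $Q$ of the loss. We show that, for fixed latent dimension $s$, the optimal dependence is $Q^{s/(2s+4)}$ when each iteration calls the loss and the generator once. It is $Q^{s/(3s+4)}$ when calls to the generator are free. Both rates lie on one trade-off curve, which we determine uniformly in $s$. A curved prior therefore breaks Nesterov's $\sqrt Q$ barrier, but any fixed positive curvature rules out the polylogarithmic dependence available for a linear prior. The lower bound holds for randomized algorithms and for networks of distortion $1.001$.

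## 1 Introduction

A generative prior describes a signal in $\mathbb R^d$ by $s\ll d$ latent variables. Statistically, it behaves much like a subspace: the number of measurements needed for recovery scales with $s$ rather than $d$ (Bora et al., 2017). We ask whether the same holds for the number of gradients needed for optimization.

We use the template of Latorre Gómez, Eftekhari and Cevher (2019), henceforth LEC:

$$\min_{w,z}\ F(w,z):=L(w)+R(w)+H(z)\quad\text{subject to}\quad w=G(z).\tag{1}$$

The loss $L$ is smooth and strongly convex with condition number $Q$. The regularizers $R,H$ are real-valued and convex. The generator $G:\mathbb R^s\to\mathbb R^d$ is smooth and near-isometric. LEC's Theorem 1 gives linear convergence to a neighborhood of the solution. Its bound allows at least order $Q$ iterations for each halving of the error.

There are two classical candidates for the best possible dependence on $Q$. If the minimizer of $L$ lies in the range of $G$, one can ignore the prior and use about $\sqrt Q$ gradients (Nesterov, 2004). If $G$ is affine, cutting planes need about $s\log Q$ gradients (Nemirovski and Yudin, 1983).

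Neither is the answer. Let $\gamma\le1$ be the curvature of $G$ at the scale of the current error. With $N$ evaluations of the generator, the optimal number of gradients per halving is

$$\widetilde\Theta\Big(\min\Big\{\sqrt Q,\ \ s+(sQ\gamma^2)^{\frac{s}{3s+4}}+\gamma\sqrt Q\,N^{-2/s}\Big\}\Big).\tag{2}$$

The notation hides only universal constants and powers of $\log Q$. Section 3 gives the precise conditions. Our contributions are as follows.

**1. Algorithm:** We give a deterministic method that attains (2). It handles the non-smooth terms in (1) and converges to the exact solution.

**2. Lower bound:** We prove that no randomized method beats (2), even when $R=H=0$ and the minimizer of $L$ lies in the range of $G$.

**3. Optimal exponents:** For fixed $s$ and $\gamma>0$, the power of $Q$ is given by the following table.

| | general $s$ | $s=1$ | $s=2$ | $s=4$ | limit |
|---|---|---|---|---|---|
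| Bound of LEC | $1$ | $1$ | $1$ | $1$ | $1$ |
| Optimal, one generator call per gradient | $s/(2s+4)$ | $1/6$ | $1/4$ | $1/3$ | $1/2$ |
| Optimal, free generator calls | $s/(3s+4)$ | $1/7$ | $1/5$ | $1/4$ | $1/3$ |

## 2 Algorithm

A *loss call* returns $L(w)$ and $\nabla L(w)$ at any $w\in\mathbb R^d$. A *pass* returns $G(z)$ and its Jacobian $DG(z)$. The regularizers and the parameters of Section 3 are known, and other computation is not counted.

Let $z^*$ be the optimal latent vector. The task is to *halve the error*: given $z_0$ and $r$ with $\|z_0-z^*\|\le r$, return $\hat z$ with $\|\hat z-z^*\|\le r/2$.

We describe the method in the normalized units of Section 3. In these units, $z^*$ lies in the unit ball $B$, and $L$ is $1$-strongly convex and $Q$-smooth. The generator stretches distances by factors in $[1,K]$ and has curvature at most $\gamma$.

**Surveying the generator.** For an integer $m\ge1$, put

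$$\ell_m=3m^{-1/s},\qquad h_m=\tfrac\gamma2\ell_m^2=\tfrac92\gamma m^{-2/s}.$$

By the usual volume bound, $B$ has an $\ell_m$-net of at most $m$ points. Spend the passes on an $\ell_N$-net $\{z_j\}\subset B$, and set

$$G_j(z)=G(z_j)+DG(z_j)(z-z_j),\qquad B_j=\{z\in B:\|z-z_j\|\le\ell_N\}.$$

Then $\|G-G_j\|\le h_N$ on $B_j$. Define the compact sets

$$\Gamma=\bigcup_j\{(z,w):z\in B_j,\ \|w-G_j(z)\|\le h_N\},\qquad \mathcal C=\operatorname{conv}\bigcup_jG_j(B_j).$$

**Convexifying the problem.** Let

$$\psi(w)=\min\Big\{\mathbb E\big[\tfrac12\|W\|^2+H(Z)\big]:\ (Z,W)\in\Gamma,\ \mathbb EW=w\Big\}.\tag{3}$$

The minimum is over finitely supported random pairs, and is $+\infty$ if there are none. The function $\psi$ is the lower boundary of the convex hull of a compact set. It is therefore closed and convex, and the minimum is attained when finite. We work with the convex function

$$\Phi(w)=L(w)-\tfrac12\|w\|^2+R(w)+\psi(w),$$

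whose proximal gradient step is

$$y^+=\operatorname{prox}_{(R+\psi)/Q}\big(y-(\nabla L(y)-y)/Q\big).$$

**Localizing the solution.** For $\delta>0$, let $\pi$ be the log-concave probability measure on $\mathbb R^d$ with density proportional to

$$\exp\big(-\operatorname{dist}(w,\mathcal C)^2/(2\delta^2)\big).$$

Each step below either decreases $\Phi$ or cuts the localization set through its centroid.

> **Algorithm 1.** Input: $N$, an integer $M$, and an accuracy $\varepsilon_*$.
>
> 1. Construct $\psi$ and $\pi$, with $\delta^2=\varepsilon_*M/(2Q\log 4M)$. Set $x\gets G(z_1)^+$.
> 2. For $i=\lceil\log_2(QK^2/\varepsilon_*)\rceil,\dots,1,0$, run one *stage*. Set $\varepsilon\gets2^i\varepsilon_*$ and $P\gets\mathbb R^d$, and repeat the following $3M$ times.
>    - Let $p$ be the centroid of $\pi$ conditioned on $P$.
>    - Set $y\gets(1-\frac1M)x+\frac1Mp$ and $g\gets Q(y-y^+)$.
>    - If $\Phi(y^+)\le\Phi(x)-\frac{\varepsilon}{2M}$, *accept*: $x\gets y^+$.
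>    - Otherwise *cut*: $P\gets P\cap\{w:\langle g,w-p\rangle\le0\}$.
> 3. Return $\hat z=\mathbb EZ$, where $(Z,W)$ attains $\psi(x)$ in (3).

## 3 Optimization Guarantees

The first three assumptions are those of LEC. Norms are Euclidean, and $c,C$ denote positive universal constants.

**Assumption 1 (loss).** $L$ is $\mu_L$-strongly convex and $\nu_L$-smooth.

**Assumption 2 (curvature).** For all $z,z'$,
$$\|G(z')-G(z)-DG(z)(z'-z)\|\le\tfrac{\nu_G}2\|z'-z\|^2.$$

**Assumption 3 (near-isometry).** For all $z,z'$,
$$\iota_G\|z'-z\|\le\|G(z')-G(z)\|\le\kappa_G\|z'-z\|.$$

**Assumption 4 (multiplier).** Problem (1) has a solution $(w^*,z^*)$ and a multiplier $\lambda^*$ such that, for a given $\theta\in[0,1)$,

$$-\lambda^*\in\nabla L(w^*)+\partial R(w^*),\qquad DG(z^*)^\top\lambda^*\in\partial H(z^*),\qquad \nu_G\|\lambda^*\|\le\theta\mu_L\iota_G^2.$$

Assumption 4 is weaker than what LEC's analysis uses. Their rate is positive only if the quantities $\mu_L-2\rho$ and $\rho\iota_G^2/2-\nu_G\|\lambda^*\|$ in their Lemma 7 are positive, where $\rho$ is the penalty weight. Together these conditions give Assumption 4 with $\theta<1/4$.

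The dimensionless parameters are

$$Q=\frac{\nu_L}{\mu_L},\qquad K=\frac{\kappa_G}{\iota_G},\qquad \gamma=\frac{\nu_Gr}{\iota_G},\qquad \chi=\frac{Q\gamma^2}{1-\theta}.$$

To normalize, measure $z-z_0$ in units of $r$, measure $w$ in units of $\iota_Gr$, and divide the objective by $\mu_L\iota_G^2r^2$. This gives the setting of Section 2, with $\gamma\|\lambda^*\|\le\theta$.

**Theorem 1 (upper bound).** *Suppose that Assumptions 1–4 hold, and put*

$$\Lambda=\log\frac{3QK(1+\gamma)}{1-\theta},\qquad N_0=\max\Big\{1,\Big(\frac{288(\gamma+\theta)}{1-\theta}\Big)^{s/2}\Big\}.$$

*For every integer $N\ge N_0$, a deterministic method halves the error with at most $N$ passes and at most*

$$C\min\Big\{K\sqrt{\tfrac Q{1-\theta}},\ \Lambda^2\,\mathcal T\Big\}$$

*loss calls, where*

$$\mathcal T=s+(s\chi)^{\frac s{3s+4}}+\sqrt\chi\,N^{-2/s}.$$

**Theorem 2 (lower bound).** *Let $s,N,T\ge1$ be integers, let $Q\ge3$ and $\gamma\in[0,1]$, and put $\chi=Q\gamma^2$. Suppose that*

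$$T\le c\min\Big\{\sqrt Q,\ \ s+\Big(\frac{s\chi}{\log Q}\Big)^{\frac s{3s+4}}+\sqrt\chi\,N^{-2/s}\Big\}.\tag{4}$$

*Then every randomized algorithm with $T$ loss calls and $N$ passes fails to halve the error with probability greater than $1/3$ on some instance of (1). The instance satisfies Assumptions 1–4 with these $s,Q,\gamma$ and with*

$$K=1.001,\qquad\theta=0,\qquad R=H=0,\qquad d\le s+10^4T.$$

*If the term containing $N$ is deleted from (4), this remains true when the algorithm is given $G$ in full.*

The proofs are in Appendices A and B. Together the theorems establish (2), within a factor $O(\log^3Q)$, whenever

$$\gamma\le1,\qquad\theta\le\tfrac12,\qquad1.001\le K\le2,\qquad N\ge N_0.$$

The threshold $N_0$ does not depend on $Q$. It equals $1$ when $\gamma+\theta\le1/300$, and then every budget of passes is covered.

**Corollary 3 (iteration complexity).** *Let $\gamma+\theta\le1/300$ and $1.001\le K\le2$. If each iteration makes one loss call and one pass, the optimal number of iterations per halving is*

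$$\widetilde\Theta\Big(\min\Big\{\sqrt Q,\ s+(Q\gamma^2)^{\frac s{2s+4}}\Big\}\Big).$$

*Proof.* Let $Y=s+\chi^{s/(2s+4)}$. With $N=\lceil Y\rceil$, each term of $\mathcal T$ is at most $Y$, which gives the upper bound. For the lower bound, take $\theta=0$ and $N=T\le\frac c2\min\{\sqrt Q,Y\}$, with $c\le1$. Then either $T\le cs$ or $T^{1+2/s}\le c\sqrt\chi$. Both cases imply (4). ∎

We now comment on these results.

**Error:** Repeating the method $\lceil\log_2(r/\epsilon)\rceil$ times gives $\|\hat z-z^*\|\le\epsilon$, with no error floor. Each repetition halves $\gamma$, so the bound for the first also covers the later ones.

**Intuition:** A generator of curvature $\gamma$ can carry $m$ disjoint bumps of height $h\approx\gamma m^{-2/s}$. With $N$ passes, a bump of height $\gamma N^{-2/s}$ goes unseen. It can point in many directions, and finding it through the loss costs about $h\sqrt Q$ calls. This is the last term of (2).

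If the generator is known, it can still carry $T$ bumps in orthogonal directions. Their tips form a simplex, and the loss can conceal the correct vertex for $T$ calls as long as $T^3\lesssim Qh^2$. Solving $T^3=Q\gamma^2T^{-4/s}$ gives the exponent $s/(3s+4)$.

**Large latent dimension:** Fix $\gamma>0$ and let $\log Q\le s\le\sqrt Q$. With free passes, the complexity is $\widetilde\Theta((sQ)^{1/3})$. However, saving a large factor $a$ over $\sqrt Q$ requires at least $(c\gamma a)^{s/2}$ passes. With one pass per iteration, LEC's dependence on $Q$ can thus be improved to $\sqrt Q$ and no further.

**The hard generators are networks:** Consider the strictly increasing $C^1$ activation $\omega(t)=t+t_+^2$. Both $t$ and $t_+^2$ are linear combinations of $\omega(t)$ and $\omega(2t)$, and $t^2=t_+^2+(-t)_+^2$. Hence the generators in (9) below are networks with two hidden layers, biases and a linear output.

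Idle units and zero output coordinates make the widths non-decreasing, as in LEC's Proposition 1. This enlarges $d$, and the loss is extended by half the squared norm of the new coordinates. These networks are trivial to invert on their range, since their first $s$ outputs equal $z$.

**Scope:** Our results concern oracle calls, and we do not claim that Algorithm 1 is practical. The hard losses are not quadratic. The lower bound covers linearized ADMM and gradient descent. It does not cover LEC's Algorithm 2, whose exact minimization over $w$ is a stronger oracle.

## 4 Related Work

LEC is the closest work on (1). Hegde (2018) proves convergence given a projection oracle, and Hand and Voroninski (2017) analyze the landscape of random networks. Lei et al. (2019) and Keles and Hegde (2023) prove that inverting general ReLU networks is computationally hard. Our lower bound concerns information about the loss and persists when inversion is free. To our knowledge, neither the exponents above nor the trade-off (2) was known.

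The closest work in convex optimization concerns Euclidean-smooth functions on non-Euclidean balls. Guzmán and Nemirovski (2015) prove a lower bound of order $T^{-3}$ for the $\ell_1$ ball, and Guzmán (2015) asked whether such bounds are attainable. Ouyang (2026) attains this rate for quadratics. Bullins et al. (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026) study general convex objectives in these settings.

Our limiting exponent $1/3$ is the same phenomenon. That line of work deserves the credit for showing that a thin feasible set can beat Euclidean acceleration. In our problem, the set is non-convex and is itself seen through an oracle. Its approximability by subspaces and the cost of surveying it produce the two new exponents.

For linear constraints, Salim et al. (2022) count gradients and matrix products separately. Criscitiello and Boumal (2021) show that negative intrinsic curvature obstructs acceleration in geodesically convex optimization. The curvature here is extrinsic, and it matters already for curves.

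Several of our tools are borrowed. Combining cuts with acceleration follows the level methods of Lan (2015). The measure $\pi$ is Shtarkov's normalized maximum likelihood distribution, and its normalizer is the Wills functional; see Mourtada (2023). Smoothing a maximum of shifted coordinates is the technique of Guzmán and Nemirovski (2015). Relaxation to probability measures and hiding a bump in one of many cells are standard devices.

## A Proof of Theorem 1

We use normalized units and set $\varepsilon_*=(1-\theta)/16$. Throughout, $\xi$ is a standard Gaussian vector. For a compact convex set $\mathcal A$ in a Euclidean space of dimension $q$, define

$$V(\mathcal A)=(2\pi\delta^2)^{-q/2}\int\exp\big(-\operatorname{dist}(w,\mathcal A)^2/(2\delta^2)\big)\,dw.$$

We use three published facts.

- **Proximal gradient** (Beck, 2017, Theorems 10.16 and 10.34). Let $\Phi$ be a convex $Q$-smooth function plus a proper closed convex function. With $g=Q(y-y^+)$,
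$$\Phi(y^+)\le\Phi(w)+\langle g,y-w\rangle-\frac{\|g\|^2}{2Q}\quad\text{for all }w,y.\tag{5}$$
FISTA, started within distance $D$ of a minimizer, has error at most $2QD^2/(t+1)^2$ after $t$ gradients.
- **Grünbaum's inequality** (Lovász and Vempala, 2007, Lemma 5.12). Under a log-concave density, every closed half-space containing the centroid has probability at least $1/e$.
- **McMullen's inequality** (McMullen, 1991; Vitale, 1996). $\log V(\mathcal A)\le\delta^{-1}\,\mathbb E\max_{a\in\mathcal A}\langle\xi,a\rangle$.

The condition $N\ge N_0$ gives

$$4h_N+2h_N\|\lambda^*\|\le18(\gamma+\theta)N^{-2/s}\le\varepsilon_*.\tag{6}$$

In particular, $h_N\le1/64$. Every $(z,w)\in\Gamma$ satisfies $\|w-G(z)\|\le2h_N$. Hence $\operatorname{dom}\Phi$, which contains $\mathcal C$ and $G(B)$, has diameter at most $2K+4h_N\le3K$.

The following lemmas are proved in Appendices C–E.

**Lemma 4 (rounding).** *If $\Phi(x)\le\Phi(w^*)+\varepsilon_*$, then step 3 of Algorithm 1 returns $\hat z$ with $\|\hat z-z^*\|\le1/2$.*

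**Lemma 5 (one stage).** *Suppose that*

$$\log2+\log V(\mathcal C)+\frac{h_N^2}{2\delta^2}<\frac M3.\tag{7}$$

*A stage that starts with $\Phi(x)\le\Phi(w^*)+2\varepsilon$ ends with $\Phi(x)\le\Phi(w^*)+\varepsilon$.*

**Lemma 6 (size of the hull).** *For every integer $m\ge1$,*

$$\log V(\mathcal C)\le(s+1)m\log\Big(1+\frac{2K}\delta\Big)+\frac{2h_m}\delta\Big(\sqrt{s+1}+\sqrt{2\log N}\Big).$$

FISTA applied to $\Phi$ from $G(z_1)$ reaches accuracy $\varepsilon_*$ with $CK\sqrt{Q/(1-\theta)}$ calls. By Lemma 4, this proves the first bound in the theorem.

For the second bound, use at most $\lceil\max\{N_0,\chi^{s/4}\}\rceil$ of the available passes. This at most doubles $\mathcal T$ and ensures that $\log N\le Cs\Lambda$. We may also assume $\mathcal T\le e^\Lambda$, since otherwise the first bound implies the second.

Run Algorithm 1 with $M=\lceil A\Lambda\mathcal T\rceil$, where $A\ge1$ is a constant to be fixed. Then $\log4M\le\log(8A)+2\Lambda$, so

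$$\delta^{-2}=\frac{32Q\log4M}{(1-\theta)M}\le\frac{CQ}{(1-\theta)\mathcal T},$$

with $C$ independent of $A$.

Choose $m=\max\{1,\lceil(\chi/s^2)^{s/(3s+4)}\rceil\}$. Since $s^{4/(3s+4)}\le2$, we have

$$sm\le2\mathcal T,\qquad s\chi m^{-4/s}\le(sm)^3\le8\mathcal T^3.$$

The terms in Lemma 6 and (7) therefore satisfy

$$\begin{aligned}
(s+1)m\log(1+2K/\delta)&\le C\Lambda\mathcal T,\\
\frac{2h_m}{\delta}\big(\sqrt{s+1}+\sqrt{2\log N}\big)&\le C\sqrt{\frac{\Lambda s\chi m^{-4/s}}{\mathcal T}}\le C\sqrt\Lambda\,\mathcal T,\\
\frac{h_N^2}{2\delta^2}&\le\frac{C\chi N^{-4/s}}{\mathcal T}\le C\mathcal T.
\end{aligned}$$

Thus (7) holds for a sufficiently large universal $A$.

By (5), the initial point satisfies

$$\Phi(x)-\Phi(w^*)\le\tfrac Q2\|G(z_1)-w^*\|^2\le2QK^2.$$

Lemma 5 now applies to each stage in turn, and Lemma 4 applies to the final point. There are $O(\Lambda)$ stages, each making at most $6M$ loss calls. The total is $O(\Lambda^2\mathcal T)$. ∎

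## B Proof of Theorem 2

We first state a lemma, proved in Appendix F, which supplies the hard losses. Their minimizers have the form $(u,v_J)$. Until an algorithm has learned much of $J$, its loss calls reveal nothing about $u$.

**Lemma 7 (masking).** *Let $n=10^4T$, let $q\ge1$ and $1\le k\le n/4$ be integers, and let $0<h\le1/2$. Suppose that*

$$Qkh^2\ge2\cdot10^5\,n^3.\tag{8}$$

*Let $J$ be a uniformly random $k$-subset of $\{1,\dots,n\}$, and put $v_J=h\mathbf 1_J/\sqrt k$. There are random functions $\bar L$ and $\{L_u:u\in\mathbb R^q,\ \|u\|\le1\}$ on $\mathbb R^q\times\mathbb R^n$, determined by $J$ and an independent random vector $\eta$, with the following properties.*

1. *Each $L_u$ is $1$-strongly convex and $Q$-smooth, with minimizer $(u,v_J)$.*
2. *Let an algorithm make $T$ calls to $\bar L$, with all its other inputs independent of $(J,\eta)$. With probability at least $37/40$, every $L_u$ has the same value and gradient as $\bar L$ at all the queried points.*

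Put

$$n=10^4T,\qquad X=(s\chi/\log Q)^{s/(3s+4)},\qquad Y=\sqrt\chi\,N^{-2/s}.$$

If $s\le n$ and $c$ is small, then $cs\le T/3$, so (4) gives $\max\{X,Y\}\ge T/(3c)$. This leaves three cases.

In each case, we draw an independent uniform sign $\sigma$ and construct an instance $(L_u,G)$ with $z_0=0$ and $r=1$. The minimizer of $L_u$ will be $G(z^*)$, so Assumption 4 holds with $\lambda^*=0$. We will have $\|z^*\|\le1$ and $\sigma z_1^*\ge5/8$, where the subscript denotes the first coordinate. We also specify a non-random reference generator $\bar G$.

**Case 1: $s>n$.** Let $G=\bar G$ be the identity on $\mathbb R^s$. Take

$$q=s-n,\qquad k=n/4,\qquad h=1/2,\qquad u=(3\sigma/4,0,\dots,0).$$

Then $z^*=(u,v_J)$ has norm below $1$. Condition (8) follows from $n\le10^4c\sqrt Q$ when $c$ is small.

**Bumps.** In the other two cases, $q=s$. For an integer $m\ge1$, put

$$\ell=\frac{m^{-1/s}}{16},\qquad h=\frac{\gamma\ell^2}8=\frac{\gamma m^{-2/s}}{2048}.$$

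Consider the ball of radius $1/8$ about $(3/4,0,\dots,0)$. A maximal $2\ell$-separated subset is a $2\ell$-net, so by volume it has at least $m$ points. Choose $m$ of them, $x_1,\dots,x_m$.

Let $\varphi(x)=(1-\|x\|^2)_+^2$. Its gradient has norm at most $2$ and is $8$-Lipschitz. Given vectors $v_{i,\pm}\in\mathbb R^n$ of norm at most $h$, define

$$G(z)=\Big(z,\ \sum_{i,\pm}\varphi\Big(\frac{z\mp x_i}{\ell}\Big)v_{i,\pm}\Big).\tag{9}$$

The supports of the bumps have disjoint interiors. Hence $DG$ is Lipschitz with constant $8h/\ell^2=\gamma$. The second component of $G$ is Lipschitz with constant $2h/\ell\le1/64$. Assumptions 2 and 3 thus hold with $\nu_G=\gamma$, $\iota_G=1$ and $\kappa_G=1.001$. Moreover,

$$G(\pm x_i)=(\pm x_i,v_{i,\pm}).$$

**Case 2: $s\le n$ and $X\ge T/(3c)$.** Take $k=\lceil s/\log n\rceil\le n/4$ and $m=n^k$. Give each $k$-subset $I$ its own index $i(I)$, and set $v_{i(I),+}=v_{i(I),-}=v_I$. Set the unused vectors to zero. This defines a non-random generator $G=\bar G$. Let $u=z^*=\sigma x_{i(J)}$.

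We have $m^{4/s}\le e^4n^{4/s}$ and $\log n\le\log Q$. For a universal $c_1>0$, it follows that

$$Qkh^2\ge c_1\frac{s\chi}{\log Q}\,n^{-4/s}=c_1(X/n)^{3+4/s}n^3.$$

Since $X/n\ge1/(3\cdot10^4c)$, condition (8) holds for small $c$.

**Case 3: $s\le n$ and $Y\ge T/(3c)$.** Take $k=n/4$ and $m=40N$. Draw $i$ uniformly from $\{1,\dots,m\}$, independently of everything else. Set $v_{i,\sigma}=v_J$, and set all other vectors in (9) to zero. Let $u=z^*=\sigma x_i$ and $\bar G(z)=(z,0)$. For a universal $c_2>0$,

$$Qkh^2\ge c_2\,n\chi N^{-4/s}=c_2(Y/n)^2n^3.$$

Again (8) holds for small $c$.

**Conclusion.** Run the algorithm with the oracles $(\bar L,\bar G)$, stopping it if it would exceed its budgets. This run is independent of $\sigma$. The first coordinate of its output therefore has sign $\sigma$ with probability at most $1/2$.

By Lemma 7, its loss answers agree with those of $L_u$ except with probability $3/40$. In Cases 1 and 2, its generator answers are exact. In Case 3, the run is independent of $(i,\sigma)$, so its passes meet the hidden bump with probability at most $N/(2m)=1/80$.

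Outside these events, the run is identical to the run on $(L_u,G)$. Any output within $1/2$ of $z^*$ has a first coordinate of sign $\sigma$. The average success probability is therefore at most

$$\tfrac12+\tfrac3{40}+\tfrac1{80}<\tfrac23,$$

and the same bound holds for some fixed instance.

If the term $Y$ is deleted from (4), only Cases 1 and 2 are needed. Their generators are non-random and can be disclosed. ∎

## C Proof of Lemma 4

Write $F^*=F(w^*,z^*)$. Since $(z^*,w^*)\in\Gamma$, we have $\Phi(w^*)\le F^*$. For a pair $(Z,W)$ attaining $\psi(x)$,

$$\Phi(x)=L(x)+R(x)+\tfrac12\mathbb E\|W-x\|^2+\mathbb EH(Z).$$

Assumptions 1 and 4 give

$$\begin{aligned}
L(x)+R(x)&\ge L(w^*)+R(w^*)-\langle\lambda^*,x-w^*\rangle+\tfrac12\|x-w^*\|^2,\\
H(Z)&\ge H(z^*)+\langle\lambda^*,DG(z^*)(Z-z^*)\rangle.
\end{aligned}$$

Adding these inequalities and using $\mathbb EW=x$ yields

$$\Phi(x)-F^*\ge\tfrac12\mathbb E\|W-w^*\|^2-\mathbb E\big\langle\lambda^*,W-w^*-DG(z^*)(Z-z^*)\big\rangle.$$

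Recall that $\|W-G(Z)\|\le2h_N$ and $\|Z-z^*\|\le2$. By Assumptions 3 and 2, respectively,

$$\|W-w^*\|^2\ge(\|Z-z^*\|-2h_N)_+^2\ge\|Z-z^*\|^2-8h_N,$$

$$\|W-w^*-DG(z^*)(Z-z^*)\|\le2h_N+\tfrac\gamma2\|Z-z^*\|^2.$$

Using $\gamma\|\lambda^*\|\le\theta$ and (6), we obtain

$$\varepsilon_*\ge\Phi(x)-F^*\ge\tfrac{1-\theta}2\,\mathbb E\|Z-z^*\|^2-\varepsilon_*.$$

Hence $\mathbb E\|Z-z^*\|^2\le1/4$, and Jensen's inequality finishes the proof. ∎

## D Proof of Lemma 5

Suppose that $\Phi(x)-\Phi(w^*)>\varepsilon$ at the end of the stage. Since $\Phi(x)$ never increases, this holds throughout. Each accepted step gains at least $\varepsilon/(2M)$. Thus fewer than $2M$ steps are accepted, and at least $M$ are cuts.

Average (5) at $w=x$ and $w=w^*$, with weights $1-1/M$ and $1/M$. This gives

$$\Phi(y^+)\le\Phi(x)-\frac\varepsilon M+\frac1M\langle g,p-w^*\rangle-\frac{\|g\|^2}{2Q}.$$

At a cut, the left side exceeds $\Phi(x)-\varepsilon/(2M)$. Therefore $g\ne0$ and

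$$\langle g,p-w^*\rangle>\frac\varepsilon2+\frac{M\|g\|^2}{2Q}\ge\|g\|\sqrt{\frac{\varepsilon M}Q}\ge\|g\|\,\delta\sqrt{2\log4M}.\tag{10}$$

Let $g_1,\dots,g_M$ be the normals of the first $M$ cuts, and let $P$ be the set that remains after them. Grünbaum's inequality gives

$$\pi(P)\le(1-1/e)^M\le e^{-M/3}.$$

For a lower bound on $\pi(P)$, consider the symmetric set

$$S=\big\{v:|\langle g_i,v\rangle|\le\|g_i\|\delta\sqrt{2\log4M}\ \text{ for all }i\le M\big\}.$$

By (10), $w^*+S\subset P$. The Gaussian tail bound and a union bound give $\Pr(\delta\xi\in S)\ge1/2$.

Choose $a\in\mathcal C$ with $\|a-w^*\|\le h_N$. The density of $\pi$ is at least $V(\mathcal C)^{-1}$ times the density of $a+\delta\xi$. Using the symmetry of $S$,

$$\begin{aligned}
V(\mathcal C)\,\pi(P)&\ge\Pr(a+\delta\xi\in w^*+S)\\
&=e^{-\|a-w^*\|^2/(2\delta^2)}\,\mathbb E\Big[\mathbf 1_S(\delta\xi)\cosh\frac{\langle a-w^*,\xi\rangle}\delta\Big]\\
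&\ge\tfrac12e^{-h_N^2/(2\delta^2)}.
\end{aligned}$$

The two bounds on $\pi(P)$ contradict (7). ∎

## E Proof of Lemma 6

By its definition, $V$ is monotone under inclusion and multiplicative over orthogonal products. For an interval of length $l$, it equals $1+l/(\sqrt{2\pi}\,\delta)$.

Let $U$ be a subspace, and let $\Pi$ be the projection onto $U^\perp$. The set $\mathcal C$ lies in the product of $\Pi\mathcal C$ and a cube of side $3K$ in $U$. McMullen's inequality gives

$$\log V(\mathcal C)\le\dim U\cdot\log(1+2K/\delta)+\delta^{-1}\,\mathbb E\max_{a\in\Pi\mathcal C}\langle\xi,a\rangle.\tag{11}$$

If $m\ge N$, let $U$ be the span of the ranges of the $G_j$. Then $\dim U\le(s+1)m$ and the last term vanishes.

If $m<N$, take an $\ell_m$-net of $B$ with at most $m$ points. Let $U$ be spanned by the values of $G$ and the columns of $DG$ at these points. This net is used only in the analysis and costs no passes. Again $\dim U\le(s+1)m$, and every point of $G(B)$ is within $h_m$ of $U$.

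Every point of $\Pi G_j(B_j)$ therefore has norm at most $h_m+h_N\le2h_m$. This set also lies in a subspace $E_j$ of dimension at most $s+1$. Writing $\Pi_j$ for the projection onto $E_j$, we get

$$\mathbb E\max_{a\in\Pi\mathcal C}\langle\xi,a\rangle\le2h_m\,\mathbb E\max_j\|\Pi_j\xi\|\le2h_m\big(\sqrt{s+1}+\sqrt{2\log N}\big).$$

The last step is Gaussian concentration, applied to at most $N$ functions that are $1$-Lipschitz and have mean at most $\sqrt{s+1}$. Substituting into (11) proves the lemma. ∎

## F Proof of Lemma 7

**Construction.** Put

$$b=\frac h{\sqrt k},\qquad\Delta=\frac{kb}{8n},\qquad\tau=\frac\Delta{20},\qquad\zeta=\frac\tau{2n},\qquad D=\frac{60}\Delta,\qquad\beta=\frac D\zeta.$$

Then $\beta=153600\,n^3/(kh^2)$, so (8) implies $1+\beta\le Q$.

Let $\eta_1,\dots,\eta_n$ be independent exponential variables with mean $\tau$. Let

$$\Sigma=\Big\{v\in[0,b]^n:\sum_iv_i=kb\Big\},\qquad f(v)=\max\Big\{\operatorname{dist}(v,\Sigma),\ \max_{i\notin J}(v_i-\eta_i)\Big\}.$$

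The function $f$ is convex and $1$-Lipschitz, and $f(v_J)=0$.

For $w\in\mathbb R^q\times\mathbb R^n$, write $v$ for its second component. With $w^*=(u,v_J)$, define

$$\bar\phi(w)=\max\{D\cdot f(v)-6,\ 3\|w\|-12\},\qquad\phi_u(w)=\max\{\bar\phi(w),\ -\langle w^*,w\rangle\}.$$

Since $\|w^*\|\le2$ and $D\ge3$, both functions are convex and $D$-Lipschitz.

For any such function $\phi$, the Moreau envelope

$$\phi^\beta(w)=\min_{w'}\Big\{\phi(w')+\tfrac\beta2\|w-w'\|^2\Big\}$$

is convex and $\beta$-smooth. The minimizing $w'$ lies within $D/\beta=\zeta$ of $w$, and the gradient is $\beta(w-w')$. The value and gradient at $w$ therefore depend only on the restriction of $\phi$ to the closed $\zeta$-ball about $w$. Set

$$\bar L=\tfrac12\|\cdot\|^2+\bar\phi^{\,\beta},\qquad L_u=\tfrac12\|\cdot\|^2+\phi_u^\beta.$$

**The minimizer.** We have $D\zeta\le1$ and $\zeta\le1/10$. On the $\zeta$-ball about $w^*$, it follows that

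$$\bar\phi(w)\le-5<-\langle w^*,w\rangle.$$

Thus $\phi_u$ is linear on that ball, and $\nabla L_u(w^*)=w^*-w^*=0$. This proves property 1.

**Where the losses agree.** Suppose that $f(v)\ge\Delta$ at a point $w$. On the $\zeta$-ball about $w$ we have $f\ge\Delta/2$. For $w'$ in that ball,

$$\bar\phi(w')\ge\max\{24,\ 3\|w'\|-12\}\ge2\|w'\|\ge-\langle w^*,w'\rangle.$$

Hence every $L_u$ has the same value and gradient as $\bar L$ at $w$. It remains to show that, with probability at least $37/40$, every query satisfies $f(v)\ge\Delta$.

**What a query exposes.** Fix the algorithm's random bits and its other inputs. At a query with second component $v$, let

$$t=\max_{i\notin J}(v_i-\eta_i).$$

We *expose* every index $i$ with $v_i-\eta_i\ge t-2\zeta$, revealing both $\eta_i$ and whether $i\in J$. The exposed data determine $f$ on the $\zeta$-ball about $v$, and hence determine the answer of $\bar L$.

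Let $n_{\rm out}$ and $n_{\rm in}$ be the numbers of indices outside and inside $J$ that are exposed during the whole run.

*Indices outside $J$.* Condition on $J$ and on the data exposed before a query. This constrains each unexposed $\eta_i$ only by a lower bound determined by those data. By memorylessness, the unexposed variables remain independent and have densities at most $1/\tau$.

At most one index is the strict maximizer in the definition of $t$. Any other newly exposed $i\notin J$ must satisfy

$$v_i-\eta_i\in[t_{-i}-2\zeta,\ t_{-i}],\qquad\text{where }t_{-i}=\max_{j\notin J,\ j\ne i}(v_j-\eta_j).$$

Given the other variables, this has probability at most $2\zeta/\tau=1/n$. Thus $\mathbb En_{\rm out}\le2T$, and

$$\Pr(n_{\rm out}>80T)\le1/40.$$

*Indices inside $J$.* Condition instead on $\eta$. At each query, the exposure can be carried out by inspecting indices in decreasing order of $v_i-\eta_i$. The first index outside $J$ fixes $t$, and inspection stops below $t-2\zeta$.

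The next new index to be inspected is always determined by the membership labels already seen. After the run, inspect the remaining indices in a fixed order. The labels, in order of first inspection, then form a uniformly random arrangement of $k$ members and $n-k$ non-members.

The expected number of members before the $(80T+1)$-th non-member is

$$\frac{k(80T+1)}{n-k+1}\le\frac k{80}.$$

By Markov's inequality,

$$\Pr(n_{\rm in}>k/2\ \text{ and }\ n_{\rm out}\le80T)\le1/40.$$

Markov's inequality also gives $\Pr(\sum_i\eta_i>kb/4)\le1/40$. So, with probability at least $37/40$,

$$n_{\rm in}\le k/2\qquad\text{and}\qquad\sum_i\eta_i\le kb/4.\tag{12}$$

**Conclusion.** Assume (12) and consider any query. If $\operatorname{dist}(v,\Sigma)\ge\Delta$, then $f(v)\ge\Delta$. Otherwise choose $v'\in\Sigma$ with $\|v-v'\|<\Delta$.

Let $I$ be the set of members of $J$ exposed during the run. Every $i\notin I$ satisfies $v_i-\eta_i\le t$, either because $i\notin J$ or because $i$ was not exposed. On the other hand,

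$$\sum_{i\notin I}(v_i'-\eta_i)\ge kb-\frac{kb}2-\frac{kb}4=2n\Delta.$$

Some $i\notin I$ therefore has $v_i'-\eta_i\ge2\Delta$. For this index,

$$f(v)\ge t\ge v_i-\eta_i\ge\Delta.$$

This proves property 2. ∎
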